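# Beyond Upper Bounds: Two-Sided Nagaev Inequalities for Averaged Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the tail probabilities of averaged stochastic gradient descent (ASGD) when the gradient noise has only $q>2$ moments. Lou, Zhu and Wu (2022) gave a Nagaev type upper bound for linear regression with large mini-batches. We prove matching upper and lower bounds for smooth strongly convex objectives, with state-dependent noise and any batch size. Both bounds consist of the Gaussian tail with the exact limiting variance and a single-jump term, in which the noise is integrated along the gradient flow. For linear regression, the Nagaev type inequality holds as soon as the covariates have $2q$ moments, and this number cannot be lowered. For bounded deviations and step sizes of order $t^{-\alpha}$, the critical number is $\max\{2q-2,\,4q/(2+\alpha)\}$. Under regular variation we obtain exact tail asymptotics. At a fixed deviation, these are governed by the objective at infinity rather than by its Hessian at the minimum.

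**Keywords:** Stochastic gradient descent, Polyak–Ruppert averaging, heavy-tailed noise, Nagaev inequality, exact deviations.

## 1. Introduction

Stochastic gradient descent (SGD) minimizes a function $F$ by following noisy evaluations of its gradient. The average $\bar\theta_T$ of the first $T$ iterates is asymptotically normal around the minimizer $\theta^\star$ (Polyak and Juditsky, 1992). The reliability of a single run, however, depends on small tail probabilities, which the central limit theorem does not describe. For light-tailed noise, sub-Gaussian type bounds are available; see, for example, Mou et al. (2020).

For noise with $q>2$ moments, Lou et al. (2022, Theorem 2) considered linear regression in $\mathbb R^p$ with step sizes $\eta_0t^{-\alpha}$. They showed that, for unit vectors $\omega$,

$$
\mathbb P\big(|\omega^\top(\bar\theta_T-\theta^\star)|>x\big)\le \frac{C_0|\theta_0-\theta^\star|^\psi}{(Tx)^\psi}+\frac{C_1W_q}{T^{q-1}x^q}+C\exp\Big(-\frac{C_2Tx^2}{W_2}\Big).\tag{1}
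$$

Their errors are independent of the covariates, $\eta_0$ is small, and the batch size is at least of order $p^2$. The covariates need $2\psi$ moments, where $\psi>\max\{4,q,(2q-4\alpha)/(2-\alpha)\}$. They obtain the exact tail for scalar mean estimation.

Upper bounds of this type are also known beyond linear regression. Fan et al. (2021) and Suvorikova et al. (2026) treat noise that is controlled uniformly in the current iterate. Wei et al. (2025) and J. Li et al. (2025) treat constant step sizes. The latter prove a max-norm inequality with logarithmic factors, for stochastic gradients that are Lipschitz in $L^q$. Zhang et al. (n.d.) derive moment and tail inequalities for nonlinear SGD and its average through functional dependence measures.

Less is known about the actual size of the tail. X. Li et al. (2026) obtain exact tails for the last iterate under infinite variance. For nonlinear gradients their theorem covers shrinking deviations, and they leave fixed deviations open in that setting. To our knowledge, no two-sided description has been given for nonlinear ASGD under polynomial moment conditions.

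**Contribution.** Theorem 2 bounds $\mathbb P(\omega^\top(\bar\theta_T-\theta^\star)>x)$ from above and below by

$$
1-\Phi\big(\sqrt T x/\sigma_\omega\big)+\sum_{t=1}^T\mathbb P(\omega^\top J_t>Tx),
$$

up to factors arbitrarily close to one, in front and in $x$, and a polynomial remainder. Here $\sigma_\omega^2$ is the limiting variance, and $J_t$ is an explicit function of the $t$-th noise vector. The state-dependent part of the noise may have fewer than $q$ moments, so the iterates need not belong to $L^q$. We deduce an inequality of the form (1) with the optimal Gaussian exponent and without the restrictions above. We also find how many covariate moments such an inequality requires.

Transporting a large shock along the deterministic flow is a known idea; see Wang and Rhee (2024) and X. Li et al. (2026). Our main technical step is to approximate the whole nonlinear average by a sum of independent terms, with an error that is small on the scale of the rare event.

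**Organization.** Section 2 gives the setting. Section 3 states the main results and outlines the argument. Section 4 treats the moment conditions and exact deviations. The proofs are in Section 5, and Section 6 lists open questions.

## 2. Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|Z\|_m=(\mathbb E|Z|^m)^{1/m}$, and $\bar\Phi=1-\Phi$ for the standard normal tail. Conditional expectation given the first $t$ samples is $\mathbb E_t$.

Positive constants $c,C$ may change between lines. They depend only on the parameters $\alpha,\eta,\lambda,L,K,q,r,\mu_q,\kappa$ introduced below, and on auxiliary exponents and the accuracy $\delta$. Unless stated otherwise, they do not depend on $T,x,\theta_0,\omega$ or $p$. "Large $T$" means $T\ge C$.

### 2.2 Model setting

Let $\widehat g_1,\widehat g_2,\dots$ be i.i.d. jointly measurable random fields on $\mathbb R^p$ with mean $\nabla F$. From a deterministic $\theta_0$, define

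$$
\theta_t=\theta_{t-1}-\eta_t\widehat g_t(\theta_{t-1}),\qquad \bar\theta_T=\frac1T\sum_{t=1}^T\theta_t .
$$

For $\eta>0$ and $\alpha\in(0,1)$, we allow the *polynomial* step sizes $\eta_t=\eta t^{-\alpha}$ and the *constant* step sizes $\eta_t=\eta T^{-\alpha}$. We set $\eta_0=\eta_1$. Put

$$
\Delta_t=\theta_t-\theta^\star,\quad h(v)=\nabla F(\theta^\star+v),\quad \xi_t=-\widehat g_t(\theta^\star),\quad \zeta_t(v)=h(v)-\widehat g_t(\theta^\star+v)-\xi_t .
$$

Both $\xi_t$ and $\zeta_t(v)$ are centered, and they may depend on each other. The recursion becomes

$$
\Delta_t=\Delta_{t-1}-\eta_th(\Delta_{t-1})+\eta_t\{\xi_t+\zeta_t(\Delta_{t-1})\}.\tag{2}
$$

### 2.3 Assumptions

**Assumption 1** *There are $\lambda,L>0$, $K\ge0$ and a matrix $H$ such that, for all $u,v$,*

$$
\langle h(u)-h(v),u-v\rangle\ge\lambda|u-v|^2,\quad |h(u)-h(v)|\le L|u-v|,\quad |h(v)-Hv|\le K|v|^2 .
$$

**Assumption 2** *For some $q>2$ and $1<r\le q$, we have $\mu_q=\mathbb E|\xi_1|^q<\infty$ and $\|\zeta_1(v)\|_r\le\kappa|v|$ for all $v$.*

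**Assumption 3** *If $K>0$, then $\alpha>1/2$ and $r\ge2$.*

The matrix $H$ is the Hessian at $\theta^\star$. It satisfies $\langle Hv,v\rangle\ge\lambda|v|^2$ and $\|H\|\le L$.

**Remark 1** Consider least squares for $y_i=X_i^\top\theta^\star+\epsilon_i$, with any batch size $B\ge1$. Then $H=\Sigma=\mathbb EX_1X_1^\top$ and $K=0$. The assumptions hold whenever

$$
\Sigma\succ0,\qquad \mathbb EX_1\epsilon_1=0,\qquad \mathbb E|X_1\epsilon_1|^q<\infty,\qquad \mathbb E|X_1|^{2r}<\infty .
$$

This includes heteroscedastic and misspecified models. The conditions of Lou et al. (2022) imply ours with $r=q$.

## 3. Main Results

### 3.1 Nagaev type upper and lower bounds

Let $\phi_u(v)$ solve $\partial_u\phi_u=-h(\phi_u)$ with $\phi_0=v$. Define

$$
G(v)=\int_0^\infty\phi_u(v)\,du,\qquad J_t=\frac{G(\eta_t\xi_t)}{\eta_t}.\tag{3}
$$

The vectors $J_t$ are independent, and $|J_t|\le|\xi_t|/\lambda$. If $K=0$, then $J_t=H^{-1}\xi_t$. Let $\Omega=\operatorname{Cov}(H^{-1}\xi_1)$, $\sigma_\omega^2=\omega^\top\Omega\omega$, and

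$$
Q_T(x)=\bar\Phi\Big(\frac{\sqrt Tx}{\sigma_\omega}\Big)+\sum_{t=1}^T\mathbb P(\omega^\top J_t>Tx),\qquad
\Lambda_T=1+\Big(\frac{|\Delta_0|}{\eta_0}\Big)^r+\sum_{t=1}^T\eta_t^{r/2}.
$$

A Gaussian term with zero variance is read as zero. Finally, with $\alpha'=\alpha$ if $K=0$ and $\alpha'=2\alpha-1$ otherwise, set

$$
\gamma=\tfrac16\min\{\alpha',\,1-\alpha,\,1-2/q\}.\tag{4}
$$

**Theorem 2 (Two-sided inequality)** *Let Assumptions 1–3 hold. Let $\delta\in(0,1)$ and $\beta=\delta^2\gamma/300$. For all $T\ge1$, unit vectors $\omega$ and $x\ge T^{-(1+\gamma)/2}$,*

$$
\begin{aligned}
\mathbb P\big(\omega^\top(\bar\theta_T-\theta^\star)>x\big)&\le(1+\delta)\,Q_T\big((1-\delta)x\big)+C\mathcal E_T(x),\\
\mathbb P\big(\omega^\top(\bar\theta_T-\theta^\star)>x\big)&\ge(1-\delta)\,Q_T\big((1+\delta)x\big)-C\mathcal E_T(x),
\end{aligned}\tag{5}
$$

*where*

$$
\mathcal E_T(x)=\frac{T^{-\beta}}{T^{q-1}x^q}+\frac{\Lambda_T}{(Tx)^r}.
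$$

**Corollary 3 (Upper bounds)** *Let Assumptions 1–3 hold, let $\delta\in(0,1)$, and put $m_q=T^{-1}\sum_t\mathbb E|\omega^\top J_t|^q\le\mu_q/\lambda^q$.*

*(i) Suppose $\sigma_\omega>0$. There are $\beta'=\beta'(\delta,\gamma)>0$ and a constant $C$, which may also depend on $\sigma_\omega$, such that for all $T\ge 1$ and $x>0$,*

$$
\mathbb P\big(|\omega^\top(\bar\theta_T-\theta^\star)|>x\big)\le\frac{C\Lambda_T}{(Tx)^r}+\frac{(1+\delta)m_q+CT^{-\beta'}}{T^{q-1}x^q}+2\exp\Big(-\frac{(1-\delta)Tx^2}{2\sigma_\omega^2}\Big).\tag{6}
$$

*(ii) For all $T\ge1$ and $x\ge T^{-(1+\gamma)/2}$,*

$$
\mathbb P\Big(|\bar\theta_T-\theta^\star|>(1+\delta)\sqrt{\tfrac{\operatorname{tr}\Omega}{T}}+x\Big)\le\frac{C\Lambda_T}{(Tx)^r}+\frac{C}{T^{q-1}x^q}+\exp\Big(-\frac{(1-\delta)Tx^2}{2\|\Omega\|}\Big).\tag{7}
$$

**Remark 4** Take polynomial step sizes and $r=q$. Then $\Lambda_T\le C(|\Delta_0|^q+T^{1-\alpha})$. For fixed $\theta_0$, the whole remainder $\mathcal E_T(x)$ is therefore smaller than $T^{1-q}x^{-q}$ by a power of $T$, and (6) has the form (1) with $\psi=q$.

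In the model of Lou et al. (2022), with error variance $\sigma^2$, we have $\sigma_\omega^2=\sigma^2\omega^\top\Sigma^{-1}\omega/B$. Their $W_2=4\sigma^2\lambda_{\max}(\Sigma)/(B\lambda_{\min}(\Sigma)^2)$ is larger by at least the condition number. Unlike their norm bound, (7) involves no union bound over coordinates. On the other hand, we do not track how $C$ depends on the model parameters.

### 3.2 Technical overview and proof sketch

Let $S_T=\sum_{t=1}^T\Delta_t$ and $R_T=S_T-\sum_{t=1}^TJ_t$. The central result is the following approximation.

**Theorem 5** *Under Assumptions 1–3, for all $T\ge1$ and $z\ge T^{1/2-\gamma}$,*

$$
\mathbb P(|R_T|>z)\le C\big(T^{1-\gamma/2}z^{-q}+\Lambda_Tz^{-r}\big).\tag{8}
$$

For such $z$ and a fixed $b\in(0,\gamma/(2q)]$, we use the notation

$$
a=T^{1/2-2\gamma},\qquad z_b=zT^{-b},\qquad \mathcal B_t=\{|\xi_t|>z_b\},\qquad \pi=\Lambda_Tz^{-r}.\tag{9}
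$$

If no $\mathcal B_t$ occurs, we compare SGD with a truncated recursion that has moments of every order. The Garsia–Neveu lemma then reduces the remainder terms to a single maximum.

**Lemma 6** *If $r\ge2$, then $\mathbb P(|R_T|>z,\ \max_{t\le T}|\xi_t|\le z_b)\le C\pi$.*

If $\mathcal B_t$ occurs, the iterate jumps and then follows the gradient flow back. Since $\mathcal B_t$ is already rare, a conditional first moment bound is enough.

**Lemma 7** *Let $r\ge2$, let $T$ be large, and let $T^{1/2}\le t\le T-T^{1-\gamma}$. Then*

$$
R_t^+=\sum_{s=t}^T\Delta_s-\frac{G(\Delta_t)}{\eta_t}-\sum_{s=t+1}^TJ_s
\quad\text{satisfies}\quad
\mathbb E_t|R_t^+|\le C\Big(T^{-\gamma}\frac{|\Delta_t|}{\eta_t}+a\Big).
$$

These two lemmas yield Theorem 5. Theorem 2 then follows from an estimate for the independent sum $W=\sum_{t=1}^T\omega^\top J_t$.

**Lemma 8** *Let $\delta\in(0,1)$ and $\beta_0=\delta^2\gamma/32$. For large $T$ and $z=Tx\ge T^{1/2-\gamma}$,*

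$$
(1-\delta)Q_T((1+\delta)x)-\frac{CT^{1-\beta_0}}{z^q}\le\mathbb P(W>z)\le(1+\delta)Q_T((1-\delta)x)+\frac{CT^{1-\beta_0}}{z^q}.
$$

## 4. Tightness of the Bounds

In this section the step sizes are polynomial and $\theta_0$ is fixed. Define

$$
r_q=\max\Big\{q-1,\ \frac{2q}{2+\alpha}\Big\}.
$$

### 4.1 Moments of the covariates

We have $\Lambda_T=O((1+T^{1-\alpha r/2})\log T)$. The next result shows that a term of the form $\Lambda_T(Tx)^{-r}$ arises even when the regression errors are Gaussian.

**Proposition 9** *Consider linear regression with $p=B=1$ and standard normal errors independent of the covariates. Suppose $\mathbb P(X_1^2>u)=u^{-\rho}$ for $u\ge1$, where $\rho>1$. Then there is $c>0$ such that, for all sufficiently large $T$ and all $x\ge T^{-1/2}$,*

$$
\mathbb P(|\bar\theta_T-\theta^\star|>x)\ge c\min\Big\{1,\ \frac{1+T^{1-\alpha\rho/2}}{(Tx)^\rho}\Big\}.\tag{10}
$$

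This model satisfies our assumptions whenever $\rho>\max\{r,q/2\}$. Note also that $r_q>q/2$. For linear regression we obtain two thresholds.

* **All deviations.** By (6), $2q$ covariate moments suffice for a bound of the form $Ce^{-cTx^2}+CT^{1-q}x^{-q}$. If $r<q$, take $\rho\in(\max\{r,q/2\},q)$ and let $x\to\infty$ in (10). The bound then fails.
* **Bounded deviations.** If $r>r_q$, then $\Lambda_TT^{-r}=o(T^{1-q})$, so the same bound holds for $0<x\le1$. If $r<r_q$, take $\rho\in(\max\{r,q/2\},r_q)$. Then $T^{q-1}\mathbb P(|\bar\theta_T-\theta^\star|>x)\to\infty$ for every fixed $x>0$.

For example, when $q=2.5$ and $\alpha=0.55$, inequality (1) asks for more than eight covariate moments. Five suffice for all $x$, and four suffice for $x\le1$.

### 4.2 Exact deviation

**Proposition 10** *Let $\nu>2$ and $r\in(r_\nu,\nu)$. Suppose Assumptions 1–3 hold for every $q\in(\max\{2,r\},\nu)$.*

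*(i) Let $K=0$, and let $\mathbb P(\omega^\top H^{-1}\xi_1>u)$ be regularly varying with index $-\nu$. For each $x_0>0$, uniformly in $T^{-1/2}\le x\le x_0$,*

$$
\mathbb P\big(\omega^\top(\bar\theta_T-\theta^\star)>x\big)=(1+o(1))\Big\{\bar\Phi\big(\sqrt Tx/\sigma_\omega\big)+T\,\mathbb P(\omega^\top H^{-1}\xi_1>Tx)\Big\}.
$$

*(ii) Let $K\ge0$, and suppose $h(sv)/s\to h_\infty(v)$ as $s\to\infty$, for every $v$. Define $G_\infty$ from $h_\infty$ as in (3). Suppose that $\bar F(u)=\mathbb P(\omega^\top G_\infty(\xi_1)>u)$ is regularly varying with index $-\nu$, and that $\mathbb P(|\xi_1|>u)=O(\bar F(u))$. Then, for each fixed $x>0$,*

$$
\mathbb P\big(\omega^\top(\bar\theta_T-\theta^\star)>x\big)=(1+o(1))\,T\bar F(Tx).
$$

To illustrate (ii), add the penalty $\sqrt{1+|\theta|^2}$ to least squares. The penalty enters $H$, and hence the Gaussian term. Its gradient is bounded, however, so $G_\infty(v)=\Sigma^{-1}v$. Linearizing at $\theta^\star$ would in general give the wrong large deviation constant.

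## 5. Proofs

### 5.1 Some useful lemmas

**Lemma 11 (Classical results)** *Let $m>2$. The constants $C_m$ depend only on $m$.*

*(a) (Pinelis, 1994, Theorem 4.1; Rosenthal, 1970.) Martingale differences $d_t$ in a Hilbert space satisfy*

$$
\mathbb E\Big|\sum d_t\Big|^m\le C_m\Big\{\mathbb E\Big(\sum\mathbb E_{t-1}|d_t|^2\Big)^{m/2}+\sum\mathbb E|d_t|^m\Big\}.
$$

*Independent $d_t\ge0$ satisfy $\mathbb E(\sum d_t)^m\le C_m\{(\sum\mathbb Ed_t)^m+\sum\mathbb Ed_t^m\}$.*

*(b) (Sakhanenko, 1985.) A sum of independent centered real $d_t$ can be coupled with a centered normal variable $\mathcal N$ of the same variance so that $\mathbb E|\sum d_t-\mathcal N|^m\le C_m\sum\mathbb E|d_t|^m$.*

*(c) (Einmahl and Li, 2008.) For i.i.d. centered vectors $d_t$ with covariance $\Omega$, and for $q>2$, $\delta\in(0,1)$ and $z>0$,*

$$
\mathbb P\Big(\Big|\sum_{t\le T}d_t\Big|\ge(1+\delta)\sqrt{T\operatorname{tr}\Omega}+z\Big)\le\exp\Big(-\frac{z^2}{(2+\delta)T\|\Omega\|}\Big)+\frac{C_{q,\delta}T\,\mathbb E|d_1|^q}{z^q}.
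$$

*(d) (Nagaev, 1979, Theorem 1.9.) Let $d_t$ be i.i.d. centered real variables with variance $\sigma^2$, a finite moment of order greater than two, and a right tail regularly varying with index $-\nu<-2$. Uniformly in $z\ge\sigma\sqrt T$,*

$$
\mathbb P\Big(\sum_{t\le T}d_t>z\Big)=(1+o(1))\big\{\bar\Phi(z/(\sigma\sqrt T))+T\,\mathbb P(d_1>z)\big\}.
$$

The next lemma is also classical (Garsia, 1973).

**Lemma 12 (Garsia–Neveu)** *Let $f_0,\dots,f_T\ge0$ be bounded and adapted, with $\mathbb E_s\sum_{t\ge s}f_t\le Z_s$ for all $s$. Then $\|\sum_tf_t\|_m\le m\|\max_sZ_s\|_m$ for $m>1$.*

**Proof** With $A_t=\sum_{s\le t}f_s$ and $A_{-1}=0$,

$$
A_T^m\le m\sum_tf_tA_t^{m-1}=m\sum_s(A_s^{m-1}-A_{s-1}^{m-1})\sum_{t\ge s}f_t .
$$

Hence $\mathbb EA_T^m\le m\,\mathbb E(A_T^{m-1}\max_sZ_s)$. Apply Hölder's inequality. ■

We now collect four groups of elementary facts.

*Step sizes.* Let $\Gamma_t=\sum_{s=1}^t\eta_s$. For every $c>0$, we have $\log(\eta_{t-1}/\eta_t)\le c\eta_t$ once $t\ge C$. Thus $\eta_s/\eta_t\le Ce^{c(\Gamma_t-\Gamma_s)}$ for $s\le t$. Comparison with an integral then gives, for each real $k$ and $c>0$,

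$$
\sum_{s=0}^T\eta_s^{1+k}e^{-c|\Gamma_t-\Gamma_s|}\le C\eta_t^k .\tag{11}
$$

Since $\eta_j\le\eta j^{-\alpha}$, we also have $\prod_{j=s+1}^t(1-c\eta_j+C\eta_j^k)_+\le C'e^{-c(\Gamma_t-\Gamma_s)/2}$ for $k>1$. We use these bounds whenever we iterate a recursion.

*Taylor bounds.* With constants independent of the dimension,

$$
|u+w|^m\le|u|^m+m|u|^{m-2}\langle u,w\rangle+
\begin{cases}C(|u|^{m-2}|w|^2+|w|^m),&m\ge2,\\ C|w|^m,&1<m\le2.\end{cases}\tag{12}
$$

*Scales.* By (4), each of $T^{\alpha/2}$, $T^{(1-\alpha)/2}$ and $KT^{1-\alpha}$ is at most $CaT^{-\gamma}$. Moreover, $q/2-1\ge3q\gamma$ and $a\le\min\{\sqrt T,zT^{-\gamma}\}$. Therefore

$$
Tz_b^{-q}\le T^{-q\gamma},\qquad Ta^m+Tz_b^{m-q}\le2z^{m-q}\le2\pi z^m\quad\text{for } m\ge m_0:=q+\frac{1+q}{b}.\tag{13}
$$

*The flow.* Assumption 1 gives $|\phi_u(v)-\phi_u(w)|\le e^{-\lambda u}|v-w|$. Hence $G$ is $\lambda^{-1}$-Lipschitz, with $G(0)=0$. Since $v=\int_0^\infty h(\phi_u(v))\,du$, we also have $|HG(v)-v|\le K|v|^2/(2\lambda)$. Consequently,

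$$
D_t:=|J_t-H^{-1}\xi_t|\le C\min\{|\xi_t|,K\eta_t|\xi_t|^2\}.
$$

By Lemma 11(a), for $m\ge q$ and $u>0$,

$$
\sum_t\mathbb ED_t\le Ca,\qquad \mathbb E\Big(\sum_tD_t\mathbf 1\{|\xi_t|\le u\}\Big)^m\le C(a^m+Tu^{m-q}).\tag{14}
$$

The following lemma applies both to SGD and to its truncation.

**Lemma 13 (Moment bounds)** *Let $r\ge2$, $v_0=\Delta_0$ and $v_t=v_{t-1}-\eta_th(v_{t-1})+\eta_tw_t$, where $w_t$ is adapted and*

$$
|\mathbb E_{t-1}w_t|\le\tfrac\lambda4|v_{t-1}|+C\eta_t^{1/2},\qquad \mathbb E_{t-1}|w_t|^r\le C(1+|v_{t-1}|^r).
$$

*Put $U_t=|v_t|/\eta_t$ and $f_t=(t+1)^{\alpha-1}|v_t|+|h(v_t)-Hv_t|$. Then, for $m\ge2$ and $0\le s\le n\le T$,*

$$
\mathbb E_{t-1}|v_t|^m\le(1-\lambda\eta_t+C\eta_t^2)|v_{t-1}|^m+C\eta_t^{1+m/2}+C\eta_t^m\mathbb E_{t-1}|w_t|^m,\tag{15}
$$

$$
\sum_{t=0}^T\mathbb E|v_t|^r\le C\Lambda_T,\tag{16}
$$

$$
\mathbb E_sU_n+\mathbb E_s\sum_{t=s}^Tf_t+\Big(\mathbb E_s\sum_{t=s}^T|v_t|^2\Big)^{1/2}\le C(U_s+a),\tag{17}
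$$

$$
\Big|\sum_{t=s+1}^n(v_t-H^{-1}w_t)\Big|\le C\Big(U_s+U_n+\sum_{t=s}^nf_t\Big).\tag{18}
$$

**Proof** Apply (12) with $u=v_{t-1}$ and $w=\eta_t(w_t-h(u))$. The conditional mean of the linear term is at most $-\frac32\lambda\eta_t|u|^m+C\eta_t^{3/2}|u|^{m-1}$. The remaining terms have conditional mean at most

$$
C\eta_t^2(|u|^{m-2}+|u|^m)+C\eta_t^m\mathbb E_{t-1}|w_t|^m .
$$

Young's inequality bounds $C\eta_t^{3/2}|u|^{m-1}+C\eta_t^2|u|^{m-2}$ by $\frac12\lambda\eta_t|u|^m+C\eta_t^{1+m/2}$. This proves (15). Iterating it for $m\in\{2,r\}$ yields

$$
\mathbb E_s|v_t|^m\le Ce^{-\lambda(\Gamma_t-\Gamma_s)/2}|v_s|^m+C\eta_t^{m/2},\qquad s\le t.\tag{19}
$$

Summing this with $m=r$ and $s=0$ gives (16).

Let $b_t=e^{-\lambda(\Gamma_t-\Gamma_s)/4}|v_s|$, so that $\mathbb E_s|v_t|^2\le C(b_t^2+\eta_t)$. The step size bounds give $b_n/\eta_n+\sum_{t\ge s}b_t\le CU_s$. We have $|h(v)-Hv|\le\min\{2L|v|,K|v|^2\}$. Use the first bound when $b_t^2\ge\eta_t$ and the second otherwise. This gives

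$$
\mathbb E_sf_t\le C\{b_t+(t+1)^{\alpha-1}\eta_t^{1/2}+K\eta_t\}.
$$

The left side of (17) is thus at most $C(U_s+T^{\alpha/2}+KT^{1-\alpha}+T^{(1-\alpha)/2})$, which proves (17).

Finally, as in Polyak and Juditsky (1992), write

$$
Hv_{t-1}-w_t=\frac{v_{t-1}-v_t}{\eta_t}-\{h(v_{t-1})-Hv_{t-1}\}.
$$

Summation by parts, with $0\le\eta_{t+1}^{-1}-\eta_t^{-1}\le C(t+1)^{\alpha-1}$, gives (18). ■

For $r\ge2$, apply Lemma 13 to (2). By orthogonality and (17), the martingale $\sum_{t=s+1}^n\zeta_t(\Delta_{t-1})$ has conditional $L^2$ norm at most $C(U_s+a)$. Combining this with (14), (17) and (18), we obtain

$$
\mathbb E_s\Big|\sum_{t=s+1}^n(\Delta_t-J_t)\Big|\le C\Big(\frac{|\Delta_s|}{\eta_s}+a\Big).\tag{20}
$$

### 5.2 Proof of Lemma 6

We may assume $\pi\le1$, so that $|\Delta_0|/\eta_0\le z$. Define $v_t$ as in Lemma 13, with

$$
w_t=\xi_t\mathbf 1_{\mathcal B_t^c}+\tilde\zeta_t,\qquad
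\tilde\zeta_t=\zeta_t(v_{t-1})\,\mathbf 1\big\{|\zeta_t(v_{t-1})|\le z+4\kappa^2|v_{t-1}|/\lambda\big\}.
$$

Each $v_t$ is bounded. By (13), $|\mathbb E\xi_t\mathbf 1_{\mathcal B_t^c}|\le\mu_qz_b^{1-q}\le\mu_qT^{-1/2}\le C\eta_t^{1/2}$. Since $\zeta_t(v)$ is centered, we also have, for $m\ge q$,

$$
|\mathbb E_{t-1}\tilde\zeta_t|\le\min\Big\{\frac{\lambda|v_{t-1}|}4,\frac{\kappa^2|v_{t-1}|^2}z\Big\},\qquad
\mathbb E_{t-1}|\tilde\zeta_t|^m\le C(z^{m-r}|v_{t-1}|^r+|v_{t-1}|^m).\tag{21}
$$

Thus Lemma 13 applies.

*The maximum.* Let $m\ge m_0$ and $U^*=\max_{0\le t\le T}U_t$. Divide (15) by $\eta_t^m$ and use (21) to get

$$
\mathbb E_{t-1}U_t^m\le(1+c_t)U_{t-1}^m+C\big(a^m+z_b^{m-q}+z^{m-r}|v_{t-1}|^r\big).
$$

Here $0\le c_t\le C$. We can take $c_t=0$ for $t\ge C$, because then $(1-\lambda\eta_t+C\eta_t^2)(\eta_{t-1}/\eta_t)^m\le1$. Stop at the first time that $U_t>u$. By (13) and (16),

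$$
u^m\,\mathbb P(U^*>u)\le C\big(U_0^m+Ta^m+Tz_b^{m-q}+z^{m-r}\Lambda_T\big)\le C\pi z^m .
$$

Now fix $m=m_0+1$. Integrate this tail bound, using the exponent $m-1$ for $u\le z$ and $m+1$ for $u>z$. The result is $\mathbb E(U^*)^m\le C\pi z^m$.

*The sums.* Put

$$
A=\sum_{t=0}^Tf_t,\qquad V=\sum_{t=0}^T|v_t|^2,\qquad M=\sum_{t=1}^T(\tilde\zeta_t-\mathbb E_{t-1}\tilde\zeta_t).
$$

Lemma 12 and (17) give

$$
\mathbb EA^m+\mathbb EV^{m/2}\le C\,\mathbb E(U^*+a)^m\le C\pi z^m .
$$

By Lemma 11(a), (16), (21) and $\sum_t|v_t|^m\le V^{m/2}$,

$$
\mathbb E|M|^m\le C(\mathbb EV^{m/2}+z^{m-r}\Lambda_T)\le C\pi z^m .
$$

*Removing the truncation.* By (16), the event $\{\max_t|\zeta_t(v_{t-1})|>z\}$ has probability at most $C\pi$. Outside this event and $\bigcup_t\mathcal B_t$, induction shows that $v_t=\Delta_t$ for all $t\le T$. There, (18) and (21) imply

$$
|R_T|\le C(U^*+A+|M|+V/z)+\sum_tD_t\mathbf 1_{\mathcal B_t^c}.
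$$

By Markov's inequality, the moment bounds above, and (13)–(14), each term exceeds a given fixed multiple of $z$ with probability at most $C\pi$. ■

### 5.3 Proof of Lemma 7

Write $v=\Delta_t$ and $U_s=|\Delta_s|/\eta_s$. Let $\ell=\lceil(\log T)^2/\eta_t\rceil$ and $n=t+\ell$. For large $T$, we have $n<T$ and

$$
\eta_t\le CT^{-3\gamma},\qquad \max_{t\le s\le n+1}|\eta_s/\eta_t-1|\le CT^{-3\gamma}(\log T)^2 .
$$

Indeed, the maximum is zero for constant step sizes and at most $(\ell+1)/t$ for polynomial ones. In particular, $\Gamma_n-\Gamma_t\ge(\log T)^2/2$.

Set $d_s=\phi_{\Gamma_s-\Gamma_t}(v)$. Then $|d_s|\le|v|$ and $|d_n|\le C|v|/T$. The flow has speed at most $L|v|$. Comparing the integral in (3) with its Riemann sum therefore gives

$$
\Big|\eta_t\sum_{s=t}^nd_s-G(v)\Big|\le C|v|\big\{T^{-3\gamma}(\log T)^4+T^{-1}\big\}\le CT^{-\gamma}|v|.\tag{22}
$$

The same speed bound gives $|d_s-d_{s-1}+\eta_sh(d_{s-1})|\le L^2\eta_s^2|v|$. Let $e_s=\Delta_s-d_s$, so that $e_t=0$. Expanding the square and using Assumptions 1 and 2, we find

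$$
\mathbb E_{s-1}|e_s|^2\le(1-2\lambda\eta_s+C\eta_s^2)|e_{s-1}|^2+C\eta_s^2(1+|v|^2).
$$

Hence $\mathbb E_t|e_s|^2\le C\eta_s(1+|v|^2)$, and

$$
\sum_{s=t}^n\mathbb E_t|e_s|+\mathbb E_tU_n\le C(\log T)^2\big(\eta_t^{-1/2}+\eta_t^{1/2}U_t\big)+\frac{CU_t}T\le C(a+T^{-\gamma}U_t).\tag{23}
$$

Now decompose

$$
R_t^+=\Big(\sum_{s=t}^nd_s-\frac{G(v)}{\eta_t}\Big)+\sum_{s=t}^ne_s-\sum_{s=t+1}^nJ_s+\sum_{s=n+1}^T(\Delta_s-J_s).
$$

The first two terms are bounded by (22) and (23). By (14), the third has mean norm at most $C(\sqrt\ell+a)\le Ca$. By (20), the fourth has conditional mean norm at most $C(\mathbb E_tU_n+a)$, which (23) controls. ■

### 5.4 Proof of Theorem 5

*The case $r\ge2$.* Take $b=\gamma/(2q)$, and write $U_t=|\Delta_t|/\eta_t$ and $\zeta_t=\zeta_t(\Delta_{t-1})$. By Lemma 6, it remains to bound the probability that $|R_T|>z$ and some $\mathcal B_t$ occurs.

If $T\le C$, then $\mathbb P(\bigcup_t\mathcal B_t)\le Cz^{-q}$. If $U_0>zT^{-\gamma}$, then $\pi\ge T^{-r\gamma}$, and (13) gives $\mathbb P(\bigcup_t\mathcal B_t)\le\mu_q\pi$. We may therefore assume that $T$ is large and $U_0\le zT^{-\gamma}$.

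By (16), we can discard the event $\{\max_t|\zeta_t|>\lambda z/3\}$ at a cost of $C\pi$. The events $\mathcal B_t$ with $t$ outside the range of Lemma 7 have total probability at most $CT^{1-\gamma}z_b^{-q}$.

Fix $t$ inside that range. By (2), $|\Delta_t/\eta_t-\xi_t|\le C_1U_{t-1}+|\zeta_t|$ for a constant $C_1$. Since $G$ is $\lambda^{-1}$-Lipschitz,

$$
|R_T|\le P_t+\frac{|\zeta_t|}\lambda+|R_t^+|,\qquad P_t=\Big|\sum_{s=1}^{t-1}(\Delta_s-J_s)\Big|+\frac{C_1U_{t-1}}\lambda .
$$

The variable $P_t$ is independent of $\xi_t$. By (17) and (20), $\mathbb EP_t\le C(U_0+a)\le CzT^{-\gamma}$. Thus

$$
\mathbb P(\mathcal B_t,\ P_t>z/3)\le CT^{-\gamma}z_b^{-q}.
$$

The event $\mathcal A_t=\mathcal B_t\cap\{P_t\le z/3,\ |\zeta_t|\le\lambda z/3\}$ is determined by the first $t$ samples, and on it $U_t\le|\xi_t|+\lambda z$. Lemma 7 and Markov's inequality give

$$
\mathbb P(\mathcal A_t,\ |R_t^+|>z/3)\le CT^{-\gamma}\,\mathbb E\big[(1+|\xi_t|/z)\mathbf 1_{\mathcal B_t}\big]\le CT^{-\gamma}z_b^{-q}.
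$$

Summing over $t$ proves (8), because $T^{1-\gamma}z_b^{-q}=T^{1-\gamma/2}z^{-q}$.

*The case $1<r<2$.* Here $K=0$. Let $\Delta_t^\circ$ solve (2) with $\zeta\equiv0$ and $\Delta_0^\circ=0$. Apply the first case, with $r=q$, to $2\Delta_t^\circ$. Since $1+\sum_t\eta_t^{q/2}\le CT^{1-\alpha}$, we get

$$
\mathbb P\Big(\Big|\sum_{t=1}^T(\Delta_t^\circ-J_t)\Big|>z/2\Big)\le CT^{1-\gamma/2}z^{-q}.
$$

Also, $\mathbb E|\Delta_t^\circ|^2\le C\eta_t$ by (19). The difference $e_t=\Delta_t-\Delta_t^\circ$ satisfies $e_t=(I-\eta_tH)e_{t-1}+\eta_t\zeta_t$, with $e_0=\Delta_0$. By (12),

$$
\mathbb E|e_t|^r\le(1-\lambda\eta_t+C\eta_t^r)\,\mathbb E|e_{t-1}|^r+C\eta_t^{1+r/2}.
$$

Iteration gives $\mathbb E|e_t|^r\le Ce^{-\lambda\Gamma_t/2}|\Delta_0|^r+C\eta_t^{r/2}$. So (16) holds for $\Delta_t$ in this case too. Solving the recursion,

$$
\sum_{t=1}^Te_t=\Psi_0\frac{\Delta_0}{\eta_0}+\sum_{s=1}^T\Psi_s\zeta_s,\qquad \Psi_s=\eta_s\sum_{t=\max\{s,1\}}^T\ \prod_{j=s+1}^t(I-\eta_jH).
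$$

Since $\|I-\eta_jH\|^2\le1-2\lambda\eta_j+L^2\eta_j^2$, (11) gives $\|\Psi_s\|\le C$. Applying (12) successively to this martingale, we obtain $\mathbb E|\sum_te_t|^r\le C\Lambda_T$. Markov's inequality completes the proof. ■

### 5.5 Proof of Lemma 8

Take $b=\beta_0/q$ in (9), and let $m=m_0$. Put

$$
Y_t=\omega^\top J_t,\quad W'=\sum_tY_t\mathbf 1_{\mathcal B_t^c},\quad Z_t=\omega^\top H^{-1}\xi_t\mathbf 1_{\mathcal B_t^c},\quad u=\frac z{\sigma_\omega\sqrt T},\quad \tau=T\,\mathbb P(\mathcal B_1).
$$

By (13), $\tau\le\mu_q\min\{T^{1+\beta_0}z^{-q},T^{-2\gamma}\}$.

*The truncated sum.* Truncation changes the mean and the standard deviation by

$$
T|\mathbb EZ_1|\le Cz_b(Tz_b^{-q}),\qquad \sqrt T\,\big|\sqrt{\operatorname{Var}Z_1}-\sigma_\omega\big|\le Cz_b(Tz_b^{-q})^{1/2}.
$$

Since $Tz_b^{-q}\le1$, the $m$-th powers of both bounds are at most $CTz_b^{m-q}$. Apply (14) to $W'-\sum_tZ_t$, and Lemma 11(b) to $\sum_t(Z_t-\mathbb EZ_t)$. By (13) and the triangle inequality for the Wasserstein distance, $W'$ can be coupled with $\mathcal N\sim N(0,T\sigma_\omega^2)$ so that $\mathbb E|W'-\mathcal N|^m\le Cz^{m-q}$. Hence

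$$
\mathbb P(|W'-\mathcal N|>\delta z/4)\le Cz^{-q}.\tag{24}
$$

Let $W_t'=W'-Y_t\mathbf 1_{\mathcal B_t^c}$, which is independent of $\xi_t$. For large $T$, we have $|Y_t|\mathbf 1_{\mathcal B_t^c}\le z_b/\lambda\le\delta z/4$. Therefore

$$
\chi:=\max_t\mathbb P(|W_t'|>\delta z)\le2\bar\Phi(\delta u/2)+Cz^{-q}.
$$

*The jumps.* Let $N(s)=\sum_t\mathbb P(Y_t>s)$. Separate the cases in which none, one, or at least two of the $\mathcal B_t$ occur. This gives

$$
\mathbb P(W>z)\le\mathbb P(W'>z)+N((1-\delta)z)+\tau\chi+\tau^2 .
$$

For the lower bound, note that $W'=W_t'$ on $\mathcal B_t$. So the event that $W>z$ and no $\mathcal B_t$ occurs has probability at least $\mathbb P(W'>z)-\tau\chi$. The events

$$
\{Y_t>(1+\delta)z\}\cap\{|W_t'|\le\delta z\}\cap\bigcap_{s\ne t}\mathcal B_s^c,\qquad 1\le t\le T,
$$

are disjoint from it and from each other, and each implies $W>z$. By independence, their total probability is at least $(1-\chi-\tau)N((1+\delta)z)$. Since $N(z)\le\tau$,

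$$
\mathbb P(W>z)\ge\mathbb P(W'>z)+N((1+\delta)z)-2\tau\chi-\tau^2 .
$$

Together with (24), these bounds place $\mathbb P(W>z)$ between $Q_T((1+\delta)x)$ and $Q_T((1-\delta)x)$, up to an error

$$
C\big\{T^{1-\beta_0}z^{-q}+\tau\bar\Phi(\delta u/2)\big\}.
$$

If $u^2>(\gamma/2)\log T$, then $\bar\Phi(\delta u/2)\le T^{-2\beta_0}$, and the second term is absorbed into the first. Otherwise, $\bar\Phi((1+\delta)u)\ge cT^{-\gamma}/\sqrt{\log T}$. In that case $C\tau\le\delta Q_T((1+\delta)x)$ for large $T$. The lemma follows in both cases. ■

### 5.6 Proofs of Theorem 2 and Corollary 3

Let $z=Tx\ge T^{1/2-\gamma/2}$. For $T\le C$, Markov's inequality and (16) give $Q_T(x)\le Cz^{-q}$ and $\mathbb P(|S_T|>z)\le C\pi$. Then (5) and (7) are immediate.

For large $T$, we have $\delta z/3\ge T^{1/2-\gamma}$. Up to an error $\mathbb P(|R_T|>\delta z/3)$, the probability $\mathbb P(\omega^\top S_T>z)$ lies between $\mathbb P(W>(1+\delta/3)z)$ and $\mathbb P(W>(1-\delta/3)z)$. Apply Theorem 5, and Lemma 8 with $\delta/3$ in place of $\delta$. Since $(1+\delta/3)^2\le1+\delta$ and $(1-\delta/3)^2\ge1-\delta$, this proves (5).

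For (6), apply (5) to $\pm\omega$ with a smaller $\delta$. Use $\bar\Phi(u)\le e^{-u^2/2}/2$ for the Gaussian term and Markov's inequality for the jump term. It remains to consider $x<T^{-(1+\gamma)/2}$. If $T^{-\gamma}\le\sigma_\omega^2$, the last term of (6) exceeds one. Otherwise $Tx$ is bounded in terms of $\sigma_\omega$, and the first term exceeds one for a suitable $C$.

For (7), use (14) with $u=z$ and $m=m_0$. For each fixed $c>0$, it gives

$$
\mathbb P\Big(\sum_tD_t>cz\Big)\le\mu_qTz^{-q}+C(a^m+Tz^{m-q})z^{-m}\le CTz^{-q}.
$$

Combine this with Theorem 5 and with Lemma 11(c) for $d_t=H^{-1}\xi_t$. ■

### 5.7 Proof of Proposition 9

Constants here may depend on $\rho$. Let $z=Tx\ge\sqrt T$, $A_t=X_t^2\ge1$, and

$$
\Pi_t=\sum_{k=t}^T\prod_{j=t+1}^k(1-\eta_jA_j),\qquad\text{so that}\qquad \Pi_t=1+(1-\eta_{t+1}A_{t+1})\Pi_{t+1}.
$$

Given the covariates, $S_T$ is normal with variance at least $\mathcal V=\sum_t\eta_t^2\Pi_t^2$. Hence $\mathbb P(|S_T|>z)\ge\bar\Phi(1)\,\mathbb P(\mathcal V\ge z^2)$. Let $M\ge1$ be a large constant.

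*An early large covariate.* Given $\Pi_3$, the event $|\Pi_2|<1/2$ confines $|1-\eta_3A_3|$ to an interval of the form $(w,3w)$. Since $A_3$ is unbounded, the probability of such an interval is bounded away from one, uniformly in $w$. Thus $\mathbb P(|\Pi_2|\ge1/2)\ge c$. If the independent event $A_2>Mz$ also occurs, then $\eta_1|\Pi_1|\ge z$. Therefore $\mathbb P(\mathcal V\ge z^2)\ge cz^{-\rho}$.

*A late large covariate.* Let $T/4\le t\le T/2$, with $T$ large. By independence, $\mathbb E\Pi_t\ge cT^\alpha$. Fix $k\in(1,\min\{\rho,2\})$. By (12), $\mathbb E|1-\eta_jA_j|^k\le1-\eta_j$ for $j>t$, so $\|\Pi_t\|_k\le CT^\alpha$. Hölder's inequality then gives $\mathbb P(|\Pi_t|\ge c_1T^\alpha)\ge c$ for some $c_1>0$.

Let $\ell=\lfloor c_2T^\alpha\rfloor$, with $c_2$ so small that $\sum_{j=t-\ell}^{t-1}\eta_j\mathbb EA_j\le1/4$. Define

$$
\mathcal A_t=\Big\{\sum_{j=t-\ell}^{t-1}\eta_jA_j\le\tfrac12\Big\}\cap\{A_t>MzT^{\alpha/2}\}\cap\{|\Pi_t|\ge c_1T^\alpha\}.
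$$

The three events are independent. On $\mathcal A_t$, we have $\eta_tA_t\ge2$, and every product of the factors $1-\eta_jA_j$ within $[t-\ell,t-1]$ lies in $[1/2,1]$. So, for $t-\ell\le s<t$,

$$
|\Pi_s|\ge\tfrac14\eta_tA_t|\Pi_t|-\ell\ge c_3A_t,
$$

where $c_3$ does not depend on $M$. Thus $\mathcal V\ge\ell\eta_T^2c_3^2M^2z^2T^\alpha\ge z^2$ on $\mathcal A_t$, if $M$ is large enough.

Let $N=\sum_t\mathbf 1_{\mathcal A_t}$ and $\tau=T(MzT^{\alpha/2})^{-\rho}$. Then $\mathbb EN\ge c\tau$, while independence of the $A_t$ gives $\mathbb EN^2\le\tau+\tau^2$. By the Cauchy–Schwarz inequality, $\mathbb P(N\ge1)\ge c\min\{1,\tau\}$. The two lower bounds together give (10). ■

### 5.8 Proof of Proposition 10

Since $r>r_\nu$, we have $\Lambda_TT^{-r}=O(T^{1-\nu-c})$ for some $c>0$. The exponent $\gamma$ is nondecreasing in $q$. For fixed $\delta$, we can therefore choose $q$ with $\nu-q<\beta/2$. Then, for some $c>0$,

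$$
\mathcal E_T(x)=O\big(T^{1-c}(Tx)^{-\nu}\big)\quad\text{uniformly in }T^{-1/2}\le x\le x_0.\tag{25}
$$

This is negligible compared with $T$ times any tail of index $-\nu$ evaluated at $Tx$, even after multiplication by a power of $\log T$.

(i) Apply Theorem 5 at the level $Tx/(\log T)^2$. By (25), its error is $o(Q_T(x))$. Lemma 11(d) gives $\mathbb P(W>Tx')\sim Q_T(x')$ uniformly in $x'\ge T^{-1/2}/2$, where bounded values of $\sqrt Tx'$ are covered by the central limit theorem.

It remains to show that $Q_T(x(1\pm(\log T)^{-2}))\sim Q_T(x)$ uniformly. For the jump term, this follows from regular variation. For the Gaussian term, it holds when $Tx^2\le(\log T)^{3/2}$. Beyond that range the Gaussian terms are smaller than every power of $1/T$, and hence negligible compared with the jump term.

(ii) The maps $v\mapsto h(sv)/s$ are $\lambda$-strongly monotone and $L$-Lipschitz, so they converge locally uniformly to $h_\infty$. Their flows are $\phi_u(sv)/s$. By Gronwall's inequality and dominated convergence, $G(sv)/s\to G_\infty(v)$ uniformly on the unit sphere. The limit is positively homogeneous and satisfies $|G_\infty(v)|\le|v|/\lambda$.

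Fix $x>0$ and put $z=Tx$. If either $\omega^\top J_t$ or $\omega^\top G_\infty(\xi_t)$ exceeds $z/2$, then $\eta_t|\xi_t|\ge\eta\lambda xT^{1-\alpha}/2$. On this event, $|J_t-G_\infty(\xi_t)|\le\varepsilon_T|\xi_t|$ for a deterministic positive sequence $\varepsilon_T\to0$. Hence $\mathbb P(\omega^\top J_t>z)$ lies between the two values $\bar F((1\pm\sqrt{\varepsilon_T})z)$, up to an error

$$
\mathbb P\big(|\xi_1|>z/\sqrt{\varepsilon_T}\big)=o(\bar F(z)).
$$

This is uniform in $t\le T$, so $Q_T(x)\sim T\bar F(Tx)$ for each fixed $x$. By (5) and (25), every limit point of $\mathbb P(\omega^\top S_T>Tx)/(T\bar F(Tx))$ lies in

$$
\big[(1-\delta)(1+\delta)^{-\nu},\ (1+\delta)(1-\delta)^{-\nu}\big].
$$

Letting $\delta\to0$ finishes the proof. ■

## 6. Discussion and Future Directions

The tail of ASGD has three sources: Gaussian fluctuation, one large additive shock carried along the gradient flow, and large state-dependent shocks. Theorem 2 identifies the first two with their constants. Proposition 9 shows that its bound on the third gives the right moment thresholds for linear regression.

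Several cases remain outside our results. We do not treat step sizes that stay fixed as $T$ grows, for which the limiting variance changes and a nonlinear objective produces a bias. We also leave open nonlinear objectives with $r<2$, and a full treatment of the boundary $r=r_q$. Explicit remainder constants would be needed to use (5) for numerical confidence intervals.

## References

U. Einmahl and D. Li. Characterization of LIL behavior in Banach space. *Transactions of the American Mathematical Society*, 360:6677–6693, 2008.

X. Fan, P. Alquier, and P. Doukhan. Deviation inequalities for stochastic approximation by averaging. arXiv:2102.08685, 2021.

A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

J. Li, Z. Lou, J. Schmidt-Hieber, and W. B. Wu. Statistical guarantees for high-dimensional stochastic gradient descent. In *Advances in Neural Information Processing Systems*, 2025.

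X. Li, Q. Lei, Z. Wei, and W. B. Wu. Exact tail laws for nonlinear SGD with infinite-variance gradients. arXiv:2610.23750, 2026.

Z. Lou, W. Zhu, and W. B. Wu. Beyond sub-Gaussian noises: Sharp concentration analysis for stochastic gradient descent. *Journal of Machine Learning Research*, 23(46):1–22, 2022.

W. Mou, C. J. Li, M. J. Wainwright, P. L. Bartlett, and M. I. Jordan. On linear stochastic approximation: Fine-grained Polyak–Ruppert and non-asymptotic concentration. In *Conference on Learning Theory*, 2020.

S. V. Nagaev. Large deviations of sums of independent random variables. *The Annals of Probability*, 7:745–789, 1979.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability*, 22:1679–1706, 1994.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30:838–855, 1992.

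H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8:273–303, 1970.

A. I. Sakhanenko. Estimates in an invariance principle (in Russian). *Trudy Instituta Matematiki (Novosibirsk)*, 5:27–44, 1985.

A. Suvorikova, E. Gladin, D. Dvinskikh, A. Agafonov, M. Alkousa, Y. Dorn, V. Matyukhin, and A. Gasnikov. Clipped or unclipped? Finite-sample trade-offs for averaged SGD under heavy-tailed noise. arXiv:2609.32962, 2026.

X. Wang and C.-H. Rhee. Large deviations and metastability analysis for heavy-tailed dynamical systems. Preprint, 2024.

Z. Wei et al. Gaussian approximation and concentration of constant learning-rate stochastic gradient descent. In *Advances in Neural Information Processing Systems*, 2025.

D. Zhang, Z. Lou, and W. B. Wu. Sharp concentration analysis of online stochastic approximation algorithms. Manuscript, n.d.
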